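# Near-Optimal Thompson Sampling for Dueling Bandits with One Parameter per Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove worst-case regret bounds for Thompson Sampling in Dueling Bandits, with no optimism or forced exploration. The algorithms keep one parameter per action, while the true preferences may be intransitive and may change over time. With $A$ actions, horizon $T$ and an explicit log-concave prior, exact Thompson Sampling on the Bradley–Terry model has regret $O(\log A\sqrt{AT\log(AT)})$ whenever a Condorcet winner exists. This is the minimax rate up to logarithms. The prior must depend on $T$: every fixed i.i.d. prior with a continuous density has nearly linear regret on a fixed problem with three totally ordered actions. We then give a Thompson rule that needs no horizon. It has the same worst-case bound, and its regret is at most $(\frac34+o(1))\sum_i\log T/\Delta_i$ on every fixed problem with gaps $\Delta_i>0$. A variant competes with every action even when there is no Condorcet winner.

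## 1 Introduction

In Dueling Bandits [21], a learner repeatedly picks two of $A$ actions and sees only which one wins. When some action beats all others, the achievable regret is well understood. RUCB [23] has logarithmic regret, and RMED [10] matches an asymptotic lower bound. Versatile-DB [16] uses importance-weighted mirror descent to obtain both the minimax rate $\sqrt{AT}$ and the gap-dependent rate $\sum_i\log T/\Delta_i$; see [2] for a multi-dueling extension.

Thompson Sampling [19] is among the best performers in practice, but its theory is much weaker. Independent Self-Sparring (ISS) [18] was analyzed asymptotically under a strong transitivity assumption. Double Thompson Sampling (DTS) [20] relies on added confidence bounds, and Feel-Good Thompson Sampling [13] needs an optimism term and a correct utility model. Lekang and Lamperski [12] studied the plainest version, which duels the winners of two independent posterior samples. Following [15], they bounded its regret by $A\sqrt{T\log A/2}$. That bound is an average over the prior, so it does not give the worst-case guarantee that they sought from a simple algorithm.

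We obtain such guarantees, with nearly optimal dependence on both $A$ and $T$, using models that are wrong for most preference matrices. Our contributions are: (1) we show that the algorithm of [12], unchanged, is nearly minimax optimal under an explicit Bradley–Terry prior, however intransitive the preferences are; (2) we show that the usual fixed priors for that model give nearly linear regret; (3) we give a horizon-free Thompson rule that is nearly minimax optimal, with a variant for preferences that have no Condorcet winner; and (4) we show that this rule also has gap-dependent regret of the optimal order.

## 2 Background

### 2.1 Dueling Bandits

There are $A\ge2$ actions. At each time $t$:

1. The environment fixes win probabilities $X_t(i,j)=1-X_t(j,i)$, which may depend on the past.
2. The learner draws $I_t$ and $J_t$ independently from a distribution $p_t$.
3. The learner sees the winner, which is $I_t$ with probability $X_t(I_t,J_t)$.

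The problem is *stationary* if $X_t=X$ for all $t$. We write $\mathbb E_t$ for expectation given the past and $X_t$, and $x^\pm=\max(\pm x,0)$.

If $I_t\ne J_t$, let $y_t(i)=1$ for the winner and $y_t(i)=-1$ for the loser. In all other cases let $y_t(i)=0$. Define
$$S_t(i)=\sum_{s<t}y_s(i),\qquad N_t(i)=\sum_{s<t}|y_s(i)|.$$
The corresponding numbers of wins and losses are $W_t(i)$ and $L_t(i)$. Every win is another action's loss, so for $t\le T+1$,
$$D_t:=\sum_iS_t(i)^+=\sum_iS_t(i)^-,\qquad \sum_iN_t(i)\le2T.\tag{1}$$

### 2.2 Optimal Actions

A fixed action $k$ is a *weak Condorcet winner* if $X_t(k,j)\ge\frac12$ for all $j$ and $t$. It has *gaps* $\Delta_j$ if $X_t(k,j)\ge\frac12+\Delta_j$ for all $j\neq k$ and $t$. In a stationary problem we take $\Delta_j=X(k,j)-\frac12$. Nothing is assumed about duels between the other actions.

Three kinds of winner exist for every matrix $X$. A *Maximin winner* has the largest row minimum. A *Borda winner* has the largest row average. A *von Neumann winner* [6] is a distribution over actions that wins against every action with probability at least $\frac12$.

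### 2.3 Regret

The regret against action $k$ is
$$R_T(k)=\sum_{t=1}^T\rho_t(k),\qquad \rho_t(k)=\frac{X_t(k,I_t)+X_t(k,J_t)-1}{2}.$$
For a Condorcet winner this is the standard regret. For a Maximin winner it agrees in expectation with the regret in Theorem 4.1 of [12]. Put $r_t(k)=\mathbb E_t\rho_t(k)$. Because the two draws are independent,
$$\mathbb E_t\,y_t(k)=4p_t(k)r_t(k),\qquad \mathbb E_t|y_t(k)|\le2p_t(k).\tag{2}$$

## 3 Algorithms

### 3.1 Bradley–Terry Thompson Sampling for Dueling Bandits

The learner gives each action a utility $u_i$ and models duels by
$$X_u(i,j)=\frac{1+\tanh(u_i-u_j)}2=\frac{e^{u_i-u_j}}{2\cosh(u_i-u_j)}.$$
This is the logistic link, with utilities rescaled by a factor of two. The Maximin winner of $X_u$ is the action of largest utility, so the following is an instance of Algorithm 1 of [12].

> **Algorithm 1.** Input: a prior on $u\in\mathbb R^A$. At each time $t$:
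> 1. Draw $u,u'$ independently from the posterior.
> 2. Duel $I_t=\arg\max_iu_i$ against $J_t=\arg\max_iu'_i$.
> 3. Update the posterior by Bayes' rule under the model $X_u$.

For the priors of Theorem 4.1, the posterior is log-concave on a cube. It can therefore be sampled to high accuracy in polynomial time [14].

### 3.2 Anchored Thompson Sampling for Dueling Bandits

Once play has converged, the best action wins half of its duels and no action wins more. Our second model builds in this fact. One action, uniform under the prior, has deficit $\lambda_i=0$. The others have independent deficits with law $\nu(d\lambda)=a\lambda^{a-1}d\lambda$ on $[0,1]$.

> **Algorithm 2.** Input: $a\in[\frac12,1]$ and $c\in\{0,1\}$. At each time $t$:
> 1. For each $i$, set
> $$g_{t,i}(\lambda)=(1-\lambda)^{W_t(i)}(1+\lambda)^{L_t(i)}(1-\lambda^2)^{cN_t(i)},\qquad w_t(i)=\Big(\int g_{t,i}\,d\nu\Big)^{-1}.$$
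> 2. Set $Z_t=\sum_iw_t(i)$ and $p_t(i)=w_t(i)/Z_t$.
> 3. Draw $I_t,J_t$ independently from $p_t$, and record the outcome.

This is exact Thompson Sampling for the following model. Self-duels are fair coins, and $i$ beats $j\ne i$ with probability
$$\tfrac12(1-\lambda_i)(1+\lambda_j)\big[(1-\lambda_i^2)(1-\lambda_j^2)\big]^c.$$
The two win probabilities sum to at most one. The model assigns the remainder to a "no decision" outcome, which the environment never produces. The likelihood is then proportional to $\prod_ig_{t,i}(\lambda_i)$. Hence the posterior probability that $i$ has zero deficit is proportional to $\prod_{j\neq i}w_t(j)^{-1}$, and equals $p_t(i)$. At most two weights change per round.

### 3.3 Comparison to State-of-the-Art

ISS draws independent scores from $\mathrm{Beta}(W_t(i)+1,L_t(i)+1)$ and selects the largest. With $a=1$ and $c=0$, the weight $w_t(i)$ is proportional to the density of this Beta law at $\frac12$ divided by its distribution function at $\frac12$. Algorithm 2 is then ISS, with self-duels ignored, *conditioned on the largest score being $\frac12$*. Posteriors of this reciprocal form were used by Bubeck and Liu [4] for stochastic bandits with a known optimal mean.

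Posterior sampling on a Bradley–Terry model is used in practice, for example in [9]. Its behavior on general preferences is not evident, because fitting this model to uniformly sampled duels selects the Borda winner [17], which need not be the Condorcet winner.

In both of our analyses, an action's selection probability grows roughly in proportion to its net wins. Net wins also drive Winner Stays [5] and the urn process of Brandl and Brandt [3].

## 4 Theoretical Results

All bounds below are frequentist: nothing is averaged over the prior. Proofs are in Appendix A.

**Theorem 4.1** *Let $\delta\in(0,1)$, $\ell=\log(6AT/\delta)$ and $\omega\in[1,\ell]$. Put*
$$\sigma=16\sqrt{T\ell/A},\qquad \epsilon=\frac{\ell}{\omega\sigma},\qquad n=2\sigma\Big(1-\frac\omega\ell\Big).$$
*Run Algorithm 1 with i.i.d. utilities whose density is proportional to $e^{nu}$ on $[0,\epsilon]$. If $k$ is a weak Condorcet winner, then with probability at least $1-\delta$,*
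$$R_T(k)\le420\,\omega\log(9A\omega)\sqrt{AT\ell}.$$

Taking $\omega=1$ and $\delta=1/T$ gives expected regret $O(\log A\sqrt{AT\log(AT)})$. Taking $\omega=\ell$ gives a uniform prior at the cost of further logarithms. The proof compares the posterior probability of $k$ with its net wins, and uses (1) to limit the weight of all other actions.

**Theorem 4.2** *Let $A=3$. Run Algorithm 1 with i.i.d. utilities from a fixed density that is bounded away from zero on some interval. There are $C,\Delta_0>0$, depending only on this density, with the following property. If $0<\Delta<\Delta_0$, then on the stationary problem*
$$X(1,2)=X(1,3)=\tfrac12+\Delta,\qquad X(3,2)=1-\Delta,$$
*we have, for all sufficiently large $T$,*
$$\mathbb E[R_T(1)]\ge T^{\,1-C\Delta\log(1/\Delta)}.$$

This covers Gaussian priors and uniform priors of any fixed width. In the proof, a mildly unlucky start convinces the model that action 1 is just below action 2. Later defeats of action 2 then count against action 1, and play settles on the Borda winner, action 3.

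**Theorem 4.3** *Let $\ell=\log(20AT^3)$. Run Algorithm 2 with $a=1-1/\log(4A)$ and either value of $c$.*

*(i) If $k$ is a weak Condorcet winner, then for every $T$,*
$$\mathbb E[R_T(k)]\le28\log(4A)\sqrt{AT\ell}.$$
*With $a=1$ instead, the bound is $O(\sqrt{AT}\,\ell^{3/2})$.*

*(ii) Fix $T$ and put $\bar Z=4A^{1-a}(10\sqrt{AT\ell})^a$. Suppose each outcome is recorded only with probability $\min(1,Z_t/\bar Z)$, by an independent coin. Then the displayed bound holds for every action $k$, with no assumption on the matrices $X_t$.*

Part (ii) covers the Maximin winner of every matrix. In a stationary problem it also shows that $\mathbb E[\frac1T\sum_tp_t]$ is an approximate von Neumann winner. The proof uses a function of an action's record whose increments reproduce importance-weighted estimates. A potential of the same shape appears in Squint [11]. There the weights are proportional to an integral like $\int g\,d\nu$, whereas here they are its reciprocal.

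**Theorem 4.4** *Run Algorithm 2 with $a=1-1/\log(4A)$ and $c=1$. Suppose $k$ has gaps $\Delta_i>0$, and let $H=\sum_{i\ne k}1/\Delta_i$. For a universal constant $C$ and every $T$,*
$$\mathbb E[R_T(k)]\le C\log^2(4A)\,H\log(AT).$$
*If the problem is stationary, then also*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T(k)]}{\log T}\le\frac34H.$$

The proof combines the same potential with a self-bounding argument, as in [22], and a moment inequality of Garsia [8].

### 4.1 Comparison to State-of-the-Art

The minimax regret is of order $\sqrt{AT}$ [7, 16]. To our knowledge, Theorems 4.1 and 4.3 are the first bounds of this order, up to logarithms, for Thompson Sampling with an explicit prior on general Condorcet problems.

The bounds for DTS [20] contain terms quadratic in $A$ and depend on gaps between suboptimal actions. With one feature per action, the bound of [13] is $\tilde O(A\sqrt T)$ and requires the Bradley–Terry model to be true. Abe, Ariu and Wang [1] recently proved $O(\sqrt T)$ and $O(\log T)$ bounds on the cumulative duality gap of Thompson Sampling in zero-sum games. Their results concern a fixed game with a unique equilibrium and a posterior over the whole matrix.

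Outside Thompson Sampling, Versatile-DB [16] has worst-case regret $4\sqrt{AT}+1$, which is better than ours by logarithmic factors. Its stated leading gap-dependent term is $4H\log T$, which its authors note can be reduced, against our $\frac34H\log T$. For strongly transitive preferences with small gaps, the lower bound of [10] is about $\frac14H\log T$.

## 5 Conclusion

Plain posterior sampling with one parameter per action is enough to find a Condorcet winner at nearly the minimax rate, even when the model cannot represent the preferences. For the Bradley–Terry model, the scale of the prior separates near-optimal regret from nearly linear regret. Anchoring the best action at one half removes the need for a horizon and also gives logarithmic regret. We have not optimized constants or run experiments. It remains open to remove the logarithmic factors, and to find an explicit horizon-free prior with these guarantees that does not use a "no decision" outcome.

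## A Theoretical Results

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

One consequence is the following. Let $\xi_t\in[-1,1]$ be determined by the end of round $t$, and let $\theta\in(0,1]$. Since $e^v\le1+v+v^2$ for $|v|\le1$, with probability at least $1-e^{-\ell}$,
$$\sum_{s<t}\xi_s\le\sum_{s<t}\big(\mathbb E_s\xi_s+\theta\,\mathbb E_s\xi_s^2\big)+\frac\ell\theta\qquad\text{for all }t.\tag{3}$$

### A.1 Proof of Theorem 4.1

If $\sigma<2\ell$, then $T<A\ell/64$ and the claim follows from $R_T(k)\le T/2$. So assume $\sigma\ge2\ell$, which implies $\sigma\ge4$. The parameters satisfy
$$\frac1\epsilon+\frac n2=\sigma,\qquad 0\le n\le2\sigma,\qquad \epsilon\le\frac\ell\sigma,\qquad \epsilon T\le\frac{A\sigma}{256}.\tag{4}$$

**Lemma 1.** *At any time $t\le T+1$, and for any action $i$, dropping the time index,*
$$\frac{2\sigma+S(i)-\epsilon N(i)}{4(3A\sigma+D)}\le p(i)\le\frac{2\big(2\sigma+S(i)^++\epsilon N(i)\big)}{A\sigma}.\tag{5}$$
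*Moreover, if $n+S(i)+\epsilon N(i)\le-4\ell/\epsilon$, then $p(i)\le2e^{-\ell}$.*

**Proof.** Let $N(i,j)$ count the duels between $i$ and $j$. Up to a constant, the log posterior density on $[0,\epsilon]^A$ is
$$\sum_i(n+S(i))u_i-\sum_{i<j}N(i,j)\log\cosh(u_i-u_j).$$
Its $i$th partial derivative is within $\epsilon N(i)$ of $n+S(i)$.

Let $F(x)$ be the posterior probability of $[0,x]^A$. Conditionally on this cube, let $q_i(x)$ be the density of $u_i$ at its endpoint $x$, and put $q=\sum_iq_i$. The event that the largest utility belongs to $i$ and lies in $dx$ has probability $F(x)q_i(x)\,dx$. Therefore
$$F(x)=\exp\Big(-\int_x^\epsilon q\Big),\qquad p(i)=\int_0^\epsilon\frac{q_i(x)}{q(x)}\,dF(x).\tag{6}$$

Define
$$\phi_x(s)=\Big(\int_0^xe^{-sv}dv\Big)^{-1}=\frac s2+\frac s2\coth\frac{sx}2 .$$
Condition on the other coordinates, apply the bound on the partial derivative, and average. This gives
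$$\phi_x\big(n+S(i)-\epsilon N(i)\big)\le q_i(x)\le\phi_x\big(n+S(i)+\epsilon N(i)\big).$$
The inequalities $\max(1,|v|)\le v\coth v\le1+|v|$ and Jensen's inequality give
$$\max\Big(s^+,\frac1x+\frac s2\Big)\le\phi_x(s)\le\min\Big(\frac1x+s^+,\frac{e^{sx/2}}x\Big).$$
Summing over $i$, and using $\sum_iS(i)=0$ and (4),
$$q(x)\ge A\Big(\frac1x+\frac n2\Big)-\epsilon T\ge\frac A2\Big(\frac1x+\frac n2\Big)\ge\frac{A\sigma}2.\tag{7}$$
Since $q_i(x)\le1/x+n+S(i)^++\epsilon N(i)$, equations (6) and (7) give the upper bound in (5).

By (7), $q(x)\ge1/x$, so $F(\epsilon/2)\le\frac12$. For $x\ge\epsilon/2$ we have $1/x+n\le2\sigma$, and hence
$$q(x)\le2A\sigma+D+2\epsilon T\le3A\sigma+D.$$
Also $q_i(x)\ge\sigma+(S(i)-\epsilon N(i))/2$. Restricting the integral in (6) to $x\ge\epsilon/2$ gives the lower bound in (5).

Finally, suppose $n+S(i)+\epsilon N(i)\le-4\ell/\epsilon$. For $x\ge\epsilon/2$,
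$$q_i(x)\le e^{-\ell}/x\le e^{-\ell}q(x).$$
The bound $\phi_x(s)\ge s^+$ gives $q\ge D-2\epsilon T$. Adding (7) yields $2q\ge D\ge S(i)^-\ge4\ell/\epsilon$. Thus $F(\epsilon/2)\le e^{-\ell}$, and (6) gives $p(i)\le2e^{-\ell}$. ∎

**The total of net wins stays small.** Except with probability $4ATe^{-\ell}$, no action is selected while it satisfies the last condition of Lemma 1. Considering the most recent duel of each action then gives
$$S_t(i)^-\le n+4\ell/\epsilon+\epsilon N_t(i)+1.$$
Sum over $i$, and use (1), (4) and $\ell/\epsilon=\omega\sigma$:
$$D_t\le7A\sigma\omega\qquad(t\le T+1).\tag{8}$$

**The winner's net wins follow their drift.** Write $r_t=r_t(k)\ge0$, and define the nondecreasing processes
$$G_t=\sum_{s<t}4p_s(k)r_s,\qquad Y_t=\frac{4\ell}\sigma\sum_{s<t}2p_s(k).$$
Apply (3) to $\pm y_t(k)$ with $\theta=2\ell/\sigma$, and to $|y_t(k)|$ and $\rho_t(k)$ with $\theta=1$. By (2) and (4), except with probability $4e^{-\ell}$,
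$$|S_t(k)-G_t|\le\frac\sigma2+\frac{Y_t}2,\qquad \epsilon N_t(k)\le\frac\sigma4+\frac{Y_t}2,\qquad R_T(k)\le2\sum_{t\le T}r_t+\ell.\tag{9}$$
The total failure probability is at most $6ATe^{-\ell}=\delta$. From now on assume (8) and (9).

The upper bound in (5) gives $2p_s(k)\le4(3\sigma+G_s+Y_s)/(A\sigma)$. Summing over $s<t$ and using monotonicity,
$$Y_t\le\frac{16T\ell}{A\sigma^2}(3\sigma+G_t+Y_t)=\frac{3\sigma+G_t+Y_t}{16}.$$
Thus $Y_t\le(3\sigma+G_t)/15$, and (9) yields
$$2\sigma+S_t(k)-\epsilon N_t(k)\ge\tfrac9{10}(\sigma+G_t).\tag{10}$$

**Regret makes the drift grow geometrically.** By (8), (10) and the lower bound in (5), we have $4p_t(k)\ge(\sigma+G_t)/(12A\sigma\omega)$. Hence
$$\sigma+G_{t+1}\ge(\sigma+G_t)\Big(1+\frac{r_t}{12A\sigma\omega}\Big)\ge(\sigma+G_t)\exp\Big(\frac{r_t}{13A\sigma\omega}\Big).$$
On the other hand, (8) and (10) give
$$\sigma+G_{T+1}\le\tfrac{10}9(2\sigma+D_{T+1})\le9A\sigma\omega.$$
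Therefore
$$\sum_{t\le T}r_t\le13A\sigma\omega\log(9A\omega)=208\,\omega\log(9A\omega)\sqrt{AT\ell}.$$
The theorem follows from (9), because $\ell\le\sigma/2\le4\sqrt{AT\ell}$. ∎

### A.2 Proof of Theorem 4.2

Put $x=u_2-u_1$ and $z=u_3-u_2$. Choose $b\in(0,\frac14]$ such that the prior density of $(x,z)$ is bounded away from zero on $[-b,b]^2$. Let $\eta=\log(1+\tanh(b/2))$ and, in this proof, $\ell=\log T$. Define
$$\bar\alpha=\lceil3\ell/\eta\rceil,\quad m_1=\lceil\bar\alpha/\Delta\rceil,\quad\bar\beta=\lceil10\Delta^2m_1/\eta\rceil,\quad m_2=\lceil4\bar\beta/\Delta^2\rceil.$$
Then $\bar\beta=(30\Delta/\eta^2+o(1))\ell$. Take $\Delta_0\le b$ small enough that $37\bar\beta\le\ell$ for large $T$. In particular, $\bar\beta\le\bar\alpha$. The symbols $\lesssim$ and $\gtrsim$ hide factors polynomial in $\ell$, which may depend on the prior and on $\Delta$.

**An auxiliary process.** Let $m$ count the duels between actions 1 and 2, and let $f$ be the lead of action 2 in them. Let $\alpha$ and $\beta$ count the wins and losses of action 3. Define a law $\widetilde{\mathbb P}$ on histories by running the algorithm with three changes:

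- Whenever the pair $\{1,3\}$ is drawn, action 1 is replaced by action 2.
- Action 2 beats action 1 with probability $\frac12+\Delta$.
- Action 3 loses to action 2 while $m<m_1$, and beats it afterwards.

Draw the infinite sequence of outcomes between actions 1 and 2 in advance. The lead is a random walk with drift $2\Delta$. So, for some $C_1$ and with positive probability, both independent of $T$,
$$\Delta m\le f\le3\Delta m+C_1\qquad\text{for all }m\ge0.\tag{11}$$
Fix such a sequence. Call a state *regular* if $m\le m_2$, $\alpha\le\bar\alpha$ and $\beta\le\bar\beta$. In every regular state $f\ge\alpha$, because either $\alpha=0$ or $m\ge m_1$.

**Posterior estimates in regular states.** The likelihood is proportional to $G_1(x)G_2(z)$, where
$$G_1(x)=\frac{e^{fx}}{\cosh^mx},\qquad G_2(z)=(1+\tanh z)^\alpha(1-\tanh z)^\beta=\frac{e^{(\alpha-\beta)z}}{\cosh^{\alpha+\beta}z}.$$
Let $\mu_i$ be its integral against the prior over the region where $u_i$ is largest. Then $p(i)$ is proportional to $\mu_i$.

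Suppose $u_1$ is largest, and put $d=u_1-u_2$. Swapping $u_1$ and $u_2$ preserves the prior and multiplies $G_1$ by $e^{2fd}$. It multiplies $G_2$ by at least $e^{-2\alpha d}$, since $(\log G_2)'\le2\alpha$. As $f\ge\alpha$,
$$\mu_1\le\mu_2.\tag{12}$$
Where $u_1$ is largest we have $x<0$ and $z<-x$. Using $f\ge\alpha$ again,
$$\mu_1\le2^\beta,\qquad\text{and}\qquad\mu_1\le1\ \text{ if }\alpha\ge\beta.\tag{13}$$
For $m\geq 1$, bounding relative entropy by the chi-squared divergence gives $\sup G_1\le e^{f^2/m}$. By (11), for every $m$,
$$\sup G_1\lesssim e^{9\Delta^2m}.\tag{14}$$

For lower bounds, note that $\log G_1$ and $\log G_2$ vanish at zero and have slopes $O(\ell)$. Each factor is therefore $\gtrsim1$ within distance $1/\ell$ of zero. Also $G_1(x)\ge e^{m(\Delta x-x^2/2)}$ for $x\ge0$. Integrating over the indicated rectangles gives
$$\mu_1\gtrsim e^{\eta\beta}\ \text{ if }\alpha=0\qquad\big(x\in[-1/\ell,0],\ z\in[-b,-b/2]\big),\tag{15}$$
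$$\mu_2,\mu_3\gtrsim e^{3\Delta^2m/8}\qquad\big(x\in[\Delta/2,\Delta],\ |z|\le1/\ell\big),\tag{16}$$
$$\mu_3\gtrsim e^{\eta\alpha-\beta}\qquad\big(x\in[0,1/\ell],\ z\in[b/2,b]\big).\tag{17}$$

**The process stays regular.** Under $\widetilde{\mathbb P}$, the pair $\{1,2\}$ has probability $2p(1)p(2)$, and the pair $\{2,3\}$ has probability $2p(3)(p(1)+p(2))$. Self-duels leave the state unchanged. There are three ways to leave the regular states.

*Action 3 duels when $\beta=\bar\beta$ and $m<m_1$.* Here $\alpha=0$, so $G_2\le1$ for $z>0$, and $\mu_3\le\sup G_1$. By (12), (14) and (15), the next change of state has this form with probability at most
$$\mu_3/\mu_1+\mu_3/\mu_2\lesssim e^{9\Delta^2m_1-\eta\bar\beta}\le e^{-\Delta^2m_1}.$$

*Actions 1 and 2 duel when $m=m_2$.* By (13) and (16), the next change of state has this form with probability at most
$$\mu_1/\mu_3\lesssim2^{\bar\beta}e^{-3\bar\beta/2}\le e^{-\bar\beta/2}.$$

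*Action 3 duels when $\alpha=\bar\alpha$.* Here $\alpha\ge\beta$, so $G_2\le1$ for $z<0$, and $\mu_2\le\sup G_1$. By (12), (14) and (17), the probability in any one round is at most
$$4\mu_2/\mu_3\lesssim e^{37\bar\beta-\eta\bar\alpha}\le T^{-2}.$$

The first two bounds decay polynomially in $T$, and the process visits only $O(\ell)$ regular states. The third bound can be summed over $T$ rounds. So the process stays regular through round $T$ with probability $1-o(1)$.

Let $\mathcal E$ be the set of $T$-round histories of the auxiliary process that stay regular and satisfy (11) for all values of $m$ reached. We have shown that $\widetilde{\mathbb P}(\mathcal E)$ is bounded away from zero.

**Return to the true law.** On $\mathcal E$, the ratio $d\mathbb P/d\widetilde{\mathbb P}$ is a product of three terms.

- Each duel between actions 2 and 3 contributes $p(2)/(p(1)+p(2))$, which is at least $\frac12$ by (12). All but at most $2\bar\beta$ of these duels have $m\ge m_1$ and $\alpha\ge\beta$. For those, (13) and (16) give $p(1)/p(2)\lesssim e^{-3\Delta^2m_1/8}$. The product is at least $(1-o(1))4^{-\bar\beta}$.
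- The outcomes of these duels contribute at least $\Delta^{\bar\beta}(1-\Delta)^{\bar\alpha}$.
- The outcomes between actions 1 and 2 contribute $\big(\frac{1-2\Delta}{1+2\Delta}\big)^f\ge e^{-5\Delta f}\ge e^{-60\bar\beta-O(1)}$.

Hence $\mathbb P(\mathcal E)\ge T^{-C'\Delta\log(1/\Delta)}$ for large $T$, where $C'$ depends only on $\eta$. On $\mathcal E$, (12) gives $p_t(1)\le\frac12$, and so $r_t(1)\ge\Delta/2$ for all $t\le T$. Thus $\mathbb E[R_T(1)]\ge\frac12\Delta T\,\mathbb P(\mathcal E)$, which proves the theorem with any $C>C'$. ∎

### A.3 Proof of Theorem 4.3

Define
$$\Psi_t(i)=\int\frac{1-g_{t,i}(\lambda)}{\lambda}\,\nu(d\lambda).$$
This is finite because $g_{t,i}$ is a polynomial with $g_{t,i}(0)=1$. Also $\Psi_1(i)=0$. Since $g_{t+1,i}(\lambda)\le g_{t,i}(\lambda)(1-\lambda y_t(i))$,
$$\Psi_{t+1}(i)-\Psi_t(i)\ge\frac{y_t(i)}{w_t(i)}=\frac1{Z_t}\cdot\frac{y_t(i)}{p_t(i)},\tag{18}$$
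with equality when $c=0$. By (2), every action satisfies
$$\mathbb E_t\big[\Psi_{t+1}(i)-\Psi_t(i)\big]\ge4r_t(i)/Z_t.\tag{19}$$
It remains to bound $\Psi_t$ and $Z_t$.

**Lemma 2.** *For any action and time, put $h=1+S^++\sqrt N$. Then:*

*(a) $1-g(\lambda)\le\min(1,2\lambda h)$ and $w\le4h^a$.*

*(b) $g(\lambda)\le e^{\lambda S^-}$. Consequently $Z_t\ge1$.*

*(c) If $S<0$, then $w\le10N\exp(-S^2/(14N))$.*

**Proof.** We have
$$g(\lambda)=(1-\lambda)^{S^+}(1+\lambda)^{S^-}(1-\lambda^2)^j,\qquad j=\min(W,L)+cN\le\tfrac32N.$$
For $\lambda\le1/(2h)$, Bernoulli's inequality gives
$$g(\lambda)\ge1-\lambda S^+-\tfrac32N\lambda^2\ge1-\lambda h\ge\tfrac12.$$
Together with $g\ge0$, this proves the first claim of (a). It also gives $\int g\,d\nu\ge\frac12(2h)^{-a}$, which proves the second.

The inequality in (b) is immediate. Some action has $S\ge0$, and its weight is at least one.

For (c), put $s=-S$. For $\lambda\le\frac12$ we have $\log(1+\lambda)\ge\lambda-\lambda^2/2$ and $\log(1-\lambda^2)\ge-\frac43\lambda^2$. Hence $\log g(\lambda)\ge s\lambda-\frac52N\lambda^2$. This is at least $3s^2/(40N)$ on $[s/(10N),3s/(10N)]$. The density of $\nu$ is at least $\frac12$, so this interval has mass at least $1/(10N)$. ∎

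**Bounding the records.** Let $\Sigma_t=\sum_ih_t(i)$. By Lemma 2, an action with $S_t(i)<-\sqrt{14N_t(i)\ell}$ has $p_t(i)\le10Te^{-\ell}$. Let $\mathcal G$ be the event that no action is selected in such a state during the first $T$ rounds. Then
$$\mathbb P(\mathcal G^c)\le20AT^2e^{-\ell}=1/T.$$
On $\mathcal G$ we always have $S_t(i)^-\le1+\sqrt{14N_t(i)\ell}$. By (1),
$$\Sigma_t\le2A+5\sqrt\ell\,\sum_i\sqrt{N_t(i)}\qquad(t\le T+1).\tag{20}$$

**Stopping.** For $B\ge2$, let $\tau=\tau_B$ be the first $t\le T$ with $\Sigma_t>B$, or $T+1$ if there is none. Put
$$Z_B=4A^{1-a}B^a,\qquad\psi_B=\int\min(1/\lambda,4B)\,\nu(d\lambda).$$
For $t<\tau$, Lemma 2(a) and concavity give $Z_t\le Z_B$. One round raises $h_t(k)$ by at most 2. So for $t\le\tau$ we have $h_t(k)\le2B$, and therefore $\Psi_t(k)\le\psi_B$.

For $a<1$, direct integration gives $\psi_B\le(4B)^{1-a}/(1-a)$. For $a=1$ it gives $\psi_B=1+\log(4B)$. Thus
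$$\frac{Z_B\psi_B}4\le\begin{cases}e\log(4A)\,B,&a=1-1/\log(4A),\\ B(1+\log(4B)),&a=1.\end{cases}\tag{21}$$
If $k$ is a weak Condorcet winner, then $r_t(k)\ge0$. Optional stopping in (19) gives, on $\{t\le\tau\}$,
$$\mathbb E_t\sum_{t\le s<\tau}\rho_s(k)\le\frac{Z_B}4\big(\psi_B-\Psi_t(k)\big).\tag{22}$$

**Part (i).** The bound is trivial for $T<A$. Otherwise take $B=10\sqrt{AT\ell}$. Since $\sum_i\sqrt{N_t(i)}\le\sqrt{2AT}$, inequality (20) shows that $\tau=T+1$ on $\mathcal G$. Rounds from $\tau$ onward therefore contribute at most $\frac12$ to the expected regret. Taking $t=1$ in (22),
$$\mathbb E[R_T(k)]\le Z_B\psi_B/4+\tfrac12.$$
Both claims now follow from (21).

**Part (ii).** Set $y_t=0$ in unrecorded rounds. Then (1), (18), Lemma 2 and (20) remain valid. With the same $B$ we have $\bar Z=Z_B$. For $t<\tau$ the recording probability is $Z_t/Z_B$, so (19) becomes
$$\mathbb E_t\big[\Psi_{t+1}(k)-\Psi_t(k)\big]\ge4r_t(k)/Z_B.$$
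This gives (22) whatever the sign of $r_t(k)$. The rest of the proof is as in part (i). ∎

### A.4 Proof of Theorem 4.4

We keep the notation of A.3 and write $R_t=R_t(k)$. All norms are in $L^{5/2}$.

**A moment bound.** Given that $k$ duels another action, it wins with probability at least $\frac12$. Moreover,
$$\frac{(1-\lambda)^3+(1+\lambda)^3}2\,(1-\lambda^2)^3=(1+3\lambda^2)(1-\lambda^2)^3\le1.$$
Hence $g_{t,k}(\lambda)^3$ is a supermartingale for each $\lambda$.

Fix $B\ge2$ and let $g^*(\lambda)=\max_{t\le\tau}g_{t,k}(\lambda)$. Ville's inequality gives $\mathbb P(g^*(\lambda)\ge x)\le x^{-3}$, so $\|g^*(\lambda)\|\le6^{2/5}\le3$.

For $t<\tau$, (1) gives $S_t(k)^-\le B-A$. Thus $S_t(k)^-\le B$ for all $t\le\tau$. By Lemma 2(b), $0\le g^*(\lambda)-1\le2\lambda B$ when $\lambda\le1/B$. Combining the two bounds, $\|g^*(\lambda)-1\|\le3\min(1,\lambda B)$. Minkowski's integral inequality now gives
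$$\Big\|\max_{t\le\tau}\big(-\Psi_t(k)\big)\Big\|\le3\psi_B.$$
Define
$$\Phi=\frac12+\frac{Z_B}4\max_{t\le\tau}\big(\psi_B-\Psi_t(k)\big).$$
By (21), $\|\Phi\|\le\frac12+Z_B\psi_B\le11\log(4A)B$.

Let $U_t=\sum_{s\le t,\,s<\tau}\rho_s(k)$ and $U=U_T$. We apply Garsia's argument. By convexity and summation by parts,
$$U^{5/2}\le\frac52\sum_t(U_t-U_{t-1})U_t^{3/2}=\frac52\sum_t\big(U_t^{3/2}-U_{t-1}^{3/2}\big)(U-U_{t-1}).$$
Only terms with $t<\tau$ contribute. For these, $\rho_t(k)\le\frac12$ and (22) give $\mathbb E_{t+1}[U-U_{t-1}]\le\Phi$. Therefore $\mathbb E[U^{5/2}]\le\frac52\mathbb E[\Phi U^{3/2}]$, and Hölder's inequality yields
$$\|U\|\le28\log(4A)B.\tag{23}$$

**The finite-time bound.** We have
$$\sum_{i\ne k}\Delta_iN_t(i)\le2R_{t-1},\qquad N_t(k)\le\sum_{i\ne k}N_t(i).$$
By Cauchy–Schwarz, $\sum_i\sqrt{N_t(i)}\le2\sqrt{2HR_{t-1}}$. Also $H\ge A$.

Fix $x\ge H\ell$ and take $B=17\sqrt{H\ell x}$. On $\mathcal G$, inequality (20) shows that $\Sigma_t\le B$ as long as $R_{t-1}\le x$. So on $\mathcal G$, the event $R_T>x$ implies $U>x$. By (23) and Markov's inequality,
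$$\mathbb P(\mathcal G,\ R_T>x)\le(x_0/x)^{5/4},\qquad x_0=476^2\log^2(4A)\,H\ell.\tag{24}$$
Integrating gives $\mathbb E[R_T]\le5x_0+\frac12$, which is the first claim.

**The asymptotic bound.** Fix a stationary problem and put $\Lambda=\log T$. By (24), the variables $R_T\mathbf 1_{\mathcal G}/\Lambda$ are uniformly integrable. Also $\mathbb E[R_T\mathbf 1_{\mathcal G^c}]\le\frac12$. It is therefore enough to prove the bound in probability.

Call a round *costly* if $(I_t,J_t)\ne(k,k)$. Fix $0<\zeta<\min_i\Delta_i$. Let $t_0=\lceil e^{\sqrt\Lambda}\rceil$, and let $t_1$ be the first time that $1-p_t(k)\le t_0^{-1/2}$. Each of the following holds with probability $1-o(1)$.

1. There are at most $\Lambda^{3/4}$ costly rounds up to time $t_0$, and at most $\Lambda^2$ up to time $T$. This follows from the finite-time bound and Markov's inequality.
2. We have $t_1\le t_0$. Otherwise $\sum_{t\le t_0}r_t(k)\ge\sqrt{t_0}\min_i\Delta_i$, whereas this sum has expectation $O(\log t_0)$.
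3. We have $w_t(k)\ge1/\Lambda$ for all $t$, because $1/w_t(k)$ is a nonnegative supermartingale starting at 1.
4. For all $i\ne k$ and all $m$, the net losses of $i$ in its first $m$ duels with $k$ from time $t_1$ onward are at least $(2\Delta_i-\zeta)m-\Lambda^{1/4}$. These net losses form a random walk with drift $2\Delta_i$.

In what follows we stop the process at the first violation of any of these conditions, and take $T$ large.

At time $t_1$, Lemma 2(a) gives $w(k)=O(\Lambda)$. Every $i\ne k$ therefore has $w(i)\le e^{-\sqrt\Lambda/3}$. Write $s=-S(i)$ and $N=N(i)$, with values $s_1$ and $N_1$ at time $t_1$. Since $c=1$, we have $g(\lambda)\le e^{s\lambda-N\lambda^2}$. It follows that
$$s_1>0,\qquad s_1^2\ge\sqrt\Lambda\,N_1,\qquad s_1\ge\sqrt\Lambda.$$
After $m$ further duels, all against $k$, condition 4 gives $s\ge s_1/2+(2\Delta_i-\zeta)m$. Consequently
$$s^2\ge s_1^2/4+\Delta_is_1m\ge\tfrac12\Delta_i\sqrt\Lambda\,N.$$
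By Lemma 2(c) and condition 3, we have $1-p_t(k)\le e^{-\Omega(\sqrt\Lambda)}$ as long as every costly round since $t_1$ has involved $k$. Given that a round is costly, it omits $k$ with probability at most $1-p_t(k)$. A union bound over the first $\Lambda^2$ costly rounds shows that, with probability $1-o(1)$, every costly round from $t_1$ to $T$ involves $k$.

It remains to count these duels. Suppose action $i$ has had
$$m_i=\Big\lceil\frac{6(1+\zeta)\Lambda}{(2\Delta_i-\zeta)^2}\Big\rceil$$
of them. Then $N=m_i+o(\Lambda)$ and $s\ge(2\Delta_i-\zeta)m_i$. The function
$$g(\lambda)=(1-\lambda)^{(3N-s)/2}(1+\lambda)^{(3N+s)/2}$$
is maximized at $\lambda=s/(3N)\le\frac13$. By Pinsker's inequality, its maximum is at least $e^{s^2/(6N)}$. Its logarithm has slope $O(N)$ on $[0,\frac12]$, and $\nu$ has density at least $\frac12$. Hence
$$p_t(i)\le w_t(i)=O\big(Ne^{-s^2/(6N)}\big)\le T^{-1-\zeta/2}.$$
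With probability $1-o(1)$, action $i$ is not selected again by time $T$.

Thus, with probability $1-o(1)$,
$$R_T\le\Lambda^{3/4}+\sum_{i\ne k}\frac{\Delta_i}2\,m_i.$$
Dividing by $\Lambda$, letting $T\to\infty$ and then letting $\zeta\to0$ gives the coefficient $\sum_{i\ne k}3/(4\Delta_i)$. ∎
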